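# Optimal Multi-user Pufferfish Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a sum of independent users' data must be perturbed to attain pure pufferfish privacy. Ding, Lu, Yang and Zhang proved that Laplace noise of scale $W_\infty(P,Q)/\epsilon$ hides whether one user's data follow $P$ or $Q$. We replace this sufficient condition by matching upper and lower bounds, for large systems of bounded integer-valued users under nondegeneracy conditions. The smallest Laplace scale converges to $1/\lambda_*$, where $\lambda_*$ is the least $|\lambda|$ at which the cumulant generating functions of $P$ and $Q$ differ by $\epsilon$. Over all mechanisms, the smallest mean squared error is $e^{-(1+o(1))E}$, for an explicit exponent $E$ of the order of the variance of the other users' sum. This holds for non-identical users and for infinite classes of priors. For a single prior and all but finitely many $\epsilon$, we find the optimal additive noise up to a factor $1+o(1)$ in error, and show that clipping is optimal up to a constant among mechanisms that see only the query answer.

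## 1 Introduction

Counts and sums are among the most common statistics published about people. Differential privacy [1] protects each contributor against an adversary who knows every other record. Pufferfish privacy [2] lets the curator specify the secrets to be protected and the adversaries' prior beliefs, so randomness already in the data can count towards privacy.

Pufferfish mechanisms are usually calibrated by optimal transport. Song et al. [3] scaled Laplace noise to the $\infty$-Wasserstein distance, and Ding [4] computed this scale from the Kantorovich plan. Ding, Lu, Yang and Zhang [5] applied the method to a sum over independent users. Their most general result, [5, Theorem 4], hides a change in one user's distribution, with a scale that depends on that user alone. They asked when the users' presence probabilities affect attainability. Later, Yang et al. [6] lowered the Laplace scale by averaging over the transport plan, and Ding et al. [7] treated the Rényi relaxation. All of these are sufficient conditions.

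A separate line of work shows that an exact count over many uncertain records is $(\epsilon,\delta)$-private with small $\delta$ [8–11]. Thresholded counts are studied in [10], and [11] computes $\delta$ exactly for identically distributed bits. It is also known that occasionally releasing a random output converts approximate privacy into pure privacy [12, 13]. Together these facts suggest that very small errors are possible, but they do not identify the optimum.

We identify it, for all four sets of secret pairs in [5]. The contributions are as follows.

1. **Laplace noise.** Every private scale is at least $1/\lambda_*$ (Theorem 1). In a large system every larger scale is private (Theorem 2). In the example given for [5, Theorem 4], this divides the noise variance by 25 at $\epsilon=0.1$.
2. **All mechanisms.** Our main result, Theorem 3, shows that the optimal mean squared error is $e^{-(1+o(1))E}$, with $E$ defined in (3). By contrast, every purely private Laplace calibration, including those of [3–6], has error at least $2/\lambda_*^2$. The exponent depends on the other users and on their presence probabilities.
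3. **A single prior.** The best additive noise has error of order $Ee^{-E}$, and we determine its leading constant. The best mechanism applied to the query answer has error of order $E^{-1/2}e^{-E}$, attained by clipping (Theorem 4).

Theorem 1 holds for all finite alphabets. Theorems 2–4 need Assumption 1 and are asymptotic in the size of the system.

The proofs use the classical combination of exponential tilting and a local limit theorem [14, 15]. The principle that many convolutions make a signed measure with positive transform nonnegative goes back to Pólya [16] and Handelman [17]; see [18] for a related smoothing result. The zero-noise case of Theorem 3 is a version of that principle for non-identical factors.

**Organization.** Section 2 recalls the privacy definition and the existing calibration. Section 3 sets up the system and locates the answers that leak. Section 4 proves the theorems. Two technical lemmas are proved in the appendix.

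**Notation.** We write $\delta_a$ for the point mass at $a$, $*$ for convolution, and $u^-=\max(-u,0)$. For a finitely supported signed measure $w$, let $M_w(\lambda)=\sum_t w(t)e^{\lambda t}$. The positive constants $c,C$ may change from line to line, and $A\asymp A'$ means $cA'\le A\le CA'$.

## 2 Preliminary

### 2.1 Pufferfish privacy

A curator holds a database $D$ with query answer $X$, and releases a real random variable $Y$. The release is $(\epsilon,\mathbb S)$-pufferfish private, or *private* for short, if

$$e^{-\epsilon}\Pr(Y\in A\mid s',\rho)\le \Pr(Y\in A\mid s,\rho)\le e^{\epsilon}\Pr(Y\in A\mid s',\rho)$$

for all Borel sets $A$, secret pairs $(s,s')\in\mathbb S$ and admitted priors $\rho$. Its *error* is the supremum of $\mathbb E[(Y-X)^2\mid s,\rho]$ over these secrets and priors.

We consider the infimum of the error over three classes of private mechanisms:

$$\mathrm{MSE}_{\rm all}\le \mathrm{MSE}_{\rm ans}\le \mathrm{MSE}_{\rm add}.$$

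In the first class $Y$ is any randomized function of $D$. In the second it is a randomized function of $X$. In the third, $Y=X+N$ with $N$ independent of $D$.

**Laplace noise.** The noise $N_\theta$ has density $e^{-|z|/\theta}/(2\theta)$ and error $2\theta^2$.

**Kantorovich mechanism.** Let $W_\infty(P,Q)$ be the longest distance moved in the monotone coupling of $P$ and $Q$. The result we improve is the following.

**Proposition 1** ([5, Theorem 4]). *For a sum over independent users, adding $N_\theta$ with $\theta=W_\infty(P,Q)/\epsilon$ is private for the secrets "user $i$ follows $P$" and "user $i$ follows $Q$".*

## 3 Multi-user System

Users are independent. User $j$ is present with probability $\zeta_j$ and then reports $D_j\sim P_j$, on a finite real alphabet. An absent user contributes zero, so the contribution of user $j$ has law

$$R_j=(1-\zeta_j)\delta_0+\zeta_jP_j .$$

A prior $\rho$ lists the pairs $(\zeta_j,P_j)$, and $X$ is the sum of the contributions. The calculations in [5] keep all other users present, which corresponds to $\zeta_j=1$. Taking $\zeta_j<1$ describes an adversary who does not know who is present.

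### 3.1 Secret

A secret pair prescribes two different laws $P,Q$ for the contribution of one user $i$. This covers the four sets of [5].

| Secret pairs | What is hidden | Pair of laws |
|---|---|---|
| $\mathbb S_{a,b}$ | the reported value | $(\delta_a,\delta_b)$ |
| $\mathbb S_{a,\perp}$ | presence with value $a$ | $(\delta_a,\delta_0)$ |
| $\mathbb S_{P,\perp}$ | presence with law $P$ | $(P,\delta_0)$ |
| $\mathbb S_{P,Q}$ | the user's law | $(P,Q)$ |

An *instance* is a prior together with one secret pair. One mechanism must be private for a given, possibly infinite, set of instances.

In an instance, the users $j\ne i$ form the *crowd*. Let their sum $Z$ have law $R$, mean $x_0$ and variance $v$. Under the two secrets, $X$ has laws $p=P*R$ and $q=Q*R$. Define

$$w\in\{e^\epsilon Q-P,\ e^\epsilon P-Q\},\qquad u=w*R .$$

Statements about $w$ and $u$ refer to both choices unless one is specified. Both have total mass $e^\epsilon-1$. The exact answer is private if and only if $u\ge0$. Additive noise with law $\nu$ is private if and only if $u*\nu\ge0$.

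### 3.2 Crossing points and the exponent

Let $L=\log(M_P/M_Q)$. The *crossing points* of the pair are

$$\lambda_+=\inf\{\lambda>0:|L(\lambda)|\ge\epsilon\},\qquad \lambda_-=\sup\{\lambda<0:|L(\lambda)|\ge\epsilon\}. \tag{1}$$

They may be infinite. Thus $(\lambda_-,\lambda_+)$ is the largest interval around $0$ on which both $M_w$ are positive. Put $\lambda_*=\min(\lambda_+,-\lambda_-)$. The monotone coupling gives $|L(\lambda)|\le|\lambda|W_\infty(P,Q)$, so $1/\lambda_*$ never exceeds the scale in Proposition 1.

For the crowd, define

$$K(\lambda)=\sum_{j\ne i}\log\big(1-\zeta_j+\zeta_jM_{P_j}(\lambda)\big),\qquad I(\lambda)=\lambda K'(\lambda)-K(\lambda)=\int_0^\lambda sK''(s)\,ds. \tag{2}$$

The tilted law $R_\lambda(x)=R(x)e^{\lambda x-K(\lambda)}$ has mean $K'(\lambda)$ and variance $K''(\lambda)$. The *exponent* is

$$E=\inf_{\text{instances}}\ \min\{I(\lambda):\lambda\in\{\lambda_-,\lambda_+\},\ \lambda\text{ finite}\},\qquad\min\emptyset=\infty. \tag{3}$$

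### 3.3 Large crowds

**Assumption 1.** Fix $\epsilon>0$, $\kappa>0$, an integer $m\ge1$, and a finite list of pairs $(P,Q)$ on $\{0,\dots,m\}$. Every instance uses a pair from the list, has all $R_j$ supported in $\{0,\dots,m\}$, and satisfies the following.

- **(A1)** $\sum_{j\ne i}\big(1-|M_{R_j}(\mathrm it)|^2\big)\ge\kappa vt^2$ for $|t|\le\pi$.
- **(A2)** If a crossing point is infinite, then one of two conditions holds:
  - (a) every $R_j$ in the crowd is supported within two consecutive integers;
  - (b) at least a fraction $\kappa$ of the crowd have $R_j\ge\kappa$ at each of $a_j,a_j+1,b_j-1,b_j$, where $a_j<b_j$ are the extremes of the support of $R_j$.

Condition (A1) expresses aperiodicity. It holds for all binary crowds with $\kappa=4/\pi^2$. It also holds, for some $\kappa$, when a fixed fraction of the crowd share a fixed law of lattice span one, whatever the remaining users do. Condition (A2) is vacuous if $\epsilon$ is small enough, or if the supports of $P$ and $Q$ have different minima and different maxima.

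Constants depend only on $\epsilon,\kappa,m$ and the list, unless stated otherwise. *Large crowds* means that $v$ exceeds such a constant in every instance. The notation $o(1)$ refers to the limit $\inf v\to\infty$, uniformly over sets of instances satisfying Assumption 1.

Call $\epsilon$ *regular* if $L'\neq0$ at every finite crossing point. Since $L'$ is a nonzero rational function of $e^\lambda$, all but finitely many $\epsilon$ are regular. For $\mathbb S_{a,b}$ and $\mathbb S_{a,\perp}$, every $\epsilon$ is regular.

Tilting changes each probability of a single user by a factor between $e^{-m|\lambda|}$ and $e^{m|\lambda|}$. A variance is the least mean square distance from a constant, so

$$e^{-m|\lambda|}v\le K''(\lambda)\le e^{m|\lambda|}v. \tag{4}$$

In particular $I(\lambda)\asymp v$ at each finite crossing point, and $E\ge c\inf v$.

**Lemma 1.** *Fix $B$, on which constants may also depend. Under (A1), the following hold for large $v$, all $|\lambda|\le B$ and all integers $x$, with $\sigma^2=K''(\lambda)$.*

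*(a)* $R_\lambda(x)=(2\pi\sigma^2)^{-1/2}e^{-(x-K'(\lambda))^2/(2\sigma^2)}+O(1/v)$.

*(b)* $p(x)+q(x)\le Cv^{-1/2}e^{-I(\lambda)-\lambda(x-K'(\lambda))}$.

*(c) Suppose $x=K'(\lambda)$. Then $R(x)\asymp v^{-1/2}e^{-I(\lambda)}$. For any fixed signed measure $w$ on $\{0,\dots,m\}$, the ratio $f=(w*R)/R$ satisfies*

$$f(x)=M_w(\lambda)+O(1/v),\qquad f(x+1)-f(x)=M_w'(\lambda)/\sigma^2+O(v^{-3/2}).$$

The next lemma locates the answers at which $X$ violates privacy. The reflection $t\mapsto m-t$ of all contributions preserves (A1) and (A2), and exchanges the two sides of $x_0$. We therefore state and use estimates for the right side only.

**Lemma 2.** *Under Assumption 1, the following hold for large crowds.*

*(a) For fixed $\lambda\in(0,\lambda_+)$, we have $u\ge0$ on $[x_0,K'(\lambda)]$ once $v$ exceeds a threshold depending on $\lambda$. If $\lambda_+=\infty$, then $u\ge0$ on $[x_0,\infty)$.*

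*(b) Let $\epsilon$ be regular and $\lambda_+<\infty$, and put $x_+=K'(\lambda_+)$. There are a constant $\gamma>0$ and an integer $y_+=x_++O(1)$ with these properties. One choice of $u$, called active, is nonnegative on $[x_0,y_+]$ and negative at the integers in $(y_+,K'(\lambda_++\gamma)]$. The other is nonnegative on $[x_0,K'(\lambda_++\gamma)]$. Both satisfy*

$$u^-(x)\le Cv^{-3/2}e^{-I(\lambda_+)-c(x-x_+)}\qquad(x>y_+). \tag{5}$$

*The active one also satisfies*

$$u^-(y_++2)\ge cv^{-3/2}e^{-I(\lambda_+)}, \tag{6}$$

$$|u(x)|\le Cv^{-1}\,|x-y_+-\tfrac12|\,\big(p(x)+q(x)\big)\qquad(x\in\mathbb Z). \tag{7}$$

## 4 Pufferfish Privacy by Different Mechanisms

### 4.1 Laplace noise

The two theorems in this subsection concern one instance. For several instances, their conditions are imposed on each. We begin with elementary facts that hold for any crowd.

**Theorem 1.** *Consider any instance with finite real alphabets.*

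*(a) Adding $N_\theta$ is private if and only if*

$$G(y):=\sum_xu(x)e^{-|y-x|/\theta}\ge0$$

*at each of the finitely many $y$ with $u(y)<0$.*

*(b) If adding $N_\theta$ is private, then $\theta\ge1/\lambda_*$.*

*(c) If $P/Q$, valued in $[0,\infty]$, is monotone on the union of the supports, then $\theta\ge1/\lambda_*$ is also sufficient.*

*Proof.* Put $\mu=1/\theta$. Privacy means that $G\ge0$ on $\mathbb R$.

(a) The function $G$ is continuous and vanishes at $\pm\infty$. If it is negative somewhere, it has a negative minimum at some $y$. Off the support of $u$ we have $G''=\mu^2G$, and at $y$ the derivative jumps by $-2\mu u(y)$. If $u(y)\ge0$, then $G$ is strictly concave near $y$, which is impossible at a minimum. Hence $u(y)<0$.

(b) The function $G$ is nonnegative and has positive integral. For $|\lambda|<\mu$, therefore,

$$0<\frac1{2\theta}\int G(y)e^{\lambda y}dy=\frac{M_w(\lambda)e^{K(\lambda)}}{1-\theta^2\lambda^2}.$$

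So both $M_w$ are positive on $(-\mu,\mu)$, and $\mu\le\lambda_*$.

(c) Each $w$ changes sign at most once. Suppose $w(t)\ge0$ for $t\le t_0$ and $w(t)\le0$ for $t>t_0$. For fixed $y$, the function $k(t)=e^{-\mu|y-t|-\mu t}$ is positive and nonincreasing. Thus

$$\sum_tw(t)e^{-\mu|y-t|}=\sum_tw(t)e^{\mu t}k(t)\ge k(t_0)M_w(\mu)\ge0 .$$

The opposite sign pattern uses $M_w(-\mu)$. Convolving with $R$ gives $G\ge0$. ∎

Ratios of moment generating functions have been used before as an obstruction to pure privacy [19]. For counts, the tightness of the Laplace scale is noted in [11].

**Remark 1.** Parts (b) and (c) show that Theorems 1 and 2 of [5] give the smallest Laplace scale. The same is true of the condition $\mathbb Ee^{|D_i|/\theta}=e^\epsilon$ in [5, Theorem 3] for nonnegative data. Any further gain in these cases needs a different mechanism.

For general pairs, $\theta\geq 1/\lambda_*$ is not sufficient by itself. A large crowd closes the gap.

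**Theorem 2.** *Under Assumption 1, adding $N_\theta$ with any fixed $\theta>1/\lambda_*$ is private for all sufficiently large $v$. If $\epsilon$ is regular and the crowd is large, adding $N_\theta$ is private for every*

$$\theta\ge1/\lambda_*+Ce^{-cv}.$$

*Proof.* Let $\mu=1/\theta<\lambda_*$. By Theorem 1(a) and reflection, it suffices to show $G(y)\ge0$ when $u(y)<0$ and $y\ge x_0$. In that case $\lambda_+<\infty$ by Lemma 2(a). Splitting the sum at $y$ gives

$$e^{\mu y-K(\mu)}G(y)=M_w(\mu)-\sum_{x>y}u(x)e^{\mu x-K(\mu)}\big(1-e^{-2\mu(x-y)}\big). \tag{8}$$

For the first claim, fix $\lambda\in(\mu,\lambda_+)$ and let constants depend on $\theta$. For the second, take $\lambda=\lambda_++\gamma$. In either case Lemma 2 shows that every $x>y$ with $u(x)>0$ exceeds $K'(\lambda)$. By $u\le e^\epsilon(p+q)$, Lemma 1(b) and (4), the sum in (8) is at most

$$Ce^{K(\lambda)-K(\mu)-(\lambda-\mu)K'(\lambda)}=C\exp\Big(-\int_\mu^\lambda(s-\mu)K''(s)\,ds\Big)\le Ce^{-cv}.$$

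For fixed $\mu$, the term $M_w(\mu)$ is a positive constant, which proves the first claim. For regular $\epsilon$, we have $M_w(\mu)\ge c(\lambda_+-\mu)$ on $[0,\lambda_+]$. So $\lambda_*-\mu\ge Ce^{-cv}$ suffices, which proves the second. ∎

Consider the example of [5], with $P=(0.4,0.1,0,0.1,0.4)$ and $Q=(0,0.05,0.9,0.05,0)$ on $\{1,\dots,5\}$. Here

$$e^{L(\lambda)}=\frac{0.8\cosh2\lambda+0.2\cosh\lambda}{0.9+0.1\cosh\lambda}.$$

At $\epsilon=0.1$, Proposition 1 gives $\theta=20$, while $1/\lambda_*\approx3.995$. So $\theta=4$ suffices in a large crowd. With no crowd, Theorem 1(a) at $y=3$ forces $\theta>16.9$.

More generally, suppose the first moments to differ are those of order $k$, with difference $\Delta_k$. Then $L(\lambda)\sim\Delta_k\lambda^k/k!$ near zero. The limiting scale is therefore asymptotic to $(|\Delta_k|/(k!\,\epsilon))^{1/k}$ as $\epsilon\to0$, in place of $W_\infty/\epsilon$.

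#### 4.1.1 Binary $D_i$

For Bernoulli $P$ and $Q$, Theorem 1(c) applies to every crowd. We have

$$M_w(\lambda)=e^\epsilon-1+w(1)(e^\lambda-1),\qquad e^{-\lambda}M_w(\lambda)=e^\epsilon-1+w(0)(e^{-\lambda}-1).$$

Put $\omega=\max_{w,t}w^-(t)$. No noise is needed if $\omega=0$. Otherwise the smallest private scale is exactly

$$\theta=\frac1{\log\big(1+(e^\epsilon-1)/\omega\big)}.$$

This replaces the sufficient conditions in [5, Lemmas 1 and 2]. For parameters $0.2$ and $0.9$ at $\epsilon=0.001$, it is about $700$. The value of about $624$ plotted for this case in [5, Figure 8] is below the threshold and is not private.

### 4.2 Arbitrary mechanisms

**Theorem 3.** *Under Assumption 1, the following hold for large crowds. If $E=\infty$, the exact answer $X$ is private. If $E<\infty$, then $\mathrm{MSE}_{\rm all}$, $\mathrm{MSE}_{\rm ans}$ and $\mathrm{MSE}_{\rm add}$ are all*

$$e^{-(1+o(1))E}.$$

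*If moreover $\epsilon$ is regular, then*

$$cE^{-3/2}e^{-E}\le\mathrm{MSE}_{\rm all}\le\mathrm{MSE}_{\rm add}\le CE^{3/2}e^{-E}.$$

*The upper bounds are attained by noise with law $(1-\eta)\delta_0+\eta g$, where $g(z)\propto e^{-|z|/E}$ on $\mathbb Z$.*

*Proof.* If $E=\infty$, Lemma 2(a) gives $u\ge0$ in every instance. Assume $E<\infty$.

*Upper bound.* For $0\le t\le m$ we have $g(y-t)/g(y)=1+O(1/E)$. Since $w$ has mass $e^\epsilon-1$ and $E$ is large, $w*g\ge cg$. Also $g(0)\ge c/E$ and $\mathbb E|Z-x_0|\le\sqrt v$. Jensen's inequality then gives

$$(u*g)(y)\ge c\,h(y),\qquad h(y):=E^{-1}e^{-(|y-x_0|+\sqrt v)/E}. \tag{9}$$

So the mixture is private if $u^-\le c\eta h$ in every instance.

Let $\epsilon$ be regular, and take $y\ge x_0$ with $u(y)<0$. By Lemma 2, $\lambda_+$ is finite and $y>y_+$. Write $I_+=I(\lambda_+)$, so that $I_+\ge E$ and $I_+\asymp v$. By (4),

$$|y-x_0|+\sqrt v\le (y-x_+)+CI_+ .$$

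Combining this with (5) and $y-x_+\ge-C$ yields

$$\frac{u^-(y)}{h(y)}\le CE\,I_+^{-3/2}e^{-I_+(1-C/E)}e^{-(c-1/E)(y-x_+)}\le CE^{-1/2}e^{-E}. \tag{10}$$

This bound is uniform over instances, including those with $v$ much larger than $E$. Hence $\eta=CE^{-1/2}e^{-E}$ suffices. The law $g$ is symmetric with variance at most $2E^2$, so the error is at most $CE^{3/2}e^{-E}$.

For general $\epsilon$, fix a small $\xi>0$ and put $\lambda=(1-\xi)\lambda_+$. For large $v$, Lemma 2(a) forces $y>K'(\lambda)$. By (4), $I(\lambda)\ge(1-C\xi)I_+$, with $C$ independent of $\xi$. Use $u^-\le p+q$ and Lemma 1(b) in place of (5). The same calculation gives $u^-/h\le CEe^{-(1-C\xi)E}$. Since $\xi$ is arbitrary, the optimal error is at most $e^{-(1-o(1))E}$.

*Lower bound.* Take any private mechanism with error $V$, and let $\hat Y=\lfloor Y+\frac12\rfloor$. Under either secret, $\Pr(\hat Y\ne X)\le4V$. For $u=e^\epsilon q-p$ and $A=\{u<0\}$, privacy of the event $\{\hat Y\in A\}$ gives $p(A)-4V\le e^\epsilon(q(A)+4V)$. The other choice of $u$ is symmetric. Therefore

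$$V\ge\frac{\sum_xu^-(x)}{4(1+e^\epsilon)}. \tag{11}$$

Choose an instance and a finite crossing point $\lambda$ with $I(\lambda)\le E+1$. Then $v\asymp E$. For regular $\epsilon$, the result follows from (6) and (11).

For general $\epsilon$, choose $w$ with $M_w(\lambda)=0$, and put $\tilde u(x)=u(x)e^{\lambda x-K(\lambda)}$. This is the convolution of $w(t)e^{\lambda t}$ with $R_\lambda$, and its total mass is zero.

At frequency $s=K''(\lambda)^{-1/2}$, the characteristic function of $R_\lambda$ has modulus at least $1-s^2K''(\lambda)/2=\frac12$. Since $M_w$ is a nonzero polynomial of degree at most $m$ in $e^\lambda$,

$$2\sum_x\tilde u^-(x)=\sum_x|\tilde u(x)|\ge\tfrac12|M_w(\lambda+\mathrm is)|\ge cv^{-m/2}.$$

By Bernstein's inequality, the terms with $|x-K'(\lambda)|>v^{2/3}$ contribute $O(e^{-cv^{1/3}})$. Undoing the tilt on the remaining terms gives

$$\sum_xu^-(x)\ge cv^{-m/2}e^{-I(\lambda)-|\lambda|v^{2/3}}=e^{-(1+o(1))E}.$$

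Now apply (11). ∎

**Remark 2.** Some condition on the crowd is necessary. Take the pair $(\delta_0,\delta_1)$, and suppose the crowd is deterministic or contributes only even numbers. Then $\sum u^-=1$, and (11) bounds the error below by a constant.

**Remark 3.** The mixture can be calibrated exactly for integer data and crowds of any size. Let $g_\theta(z)\propto e^{-|z|/\theta}$ on $\mathbb Z$, with $\theta\ge\sup W_\infty(P,Q)/\epsilon$. The monotone coupling gives $u*g_\theta\ge0$. The least private weight is then

$$\eta=\sup\frac{u^-(y)}{u^-(y)+(u*g_\theta)(y)}\le1,$$

taken over instances and points with $u(y)<0$ (and $\eta=0$ if there are none). The error is at most $2\eta\theta^2$. At the smallest allowed $\theta$ this is never worse than Proposition 1. In the setting of Theorem 3, $\theta=E$ attains the upper bounds.

#### 4.2.1 Binary crowds and the presence probability

Suppose each of $n+1$ users reports $1$ and is present with probability $\zeta\in(0,1)$, and the secret is presence. Then $\lambda_\pm=\pm\epsilon$ and

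$$E=n\min_\pm\ \mathrm{kl}\Big(\frac{\zeta e^{\pm\epsilon}}{1-\zeta+\zeta e^{\pm\epsilon}}\ \Big\|\ \zeta\Big),$$

where $\mathrm{kl}$ is the binary relative entropy. The best Laplace scale is $1/\epsilon$ for every $\zeta$, but the optimal error depends on $\zeta$ through its exponent. This answers the question of [5] for adversaries who do not know who is present: presence probabilities matter already on $\mathbb S_{a,\perp}$.

Binary crowds always satisfy (A1) and (A2). So the curator needs only a lower bound on the adversary's uncertainty.

**Corollary 1.** *Fix a pair on $\{0,\dots,m\}$ with $\lambda_*<\infty$, and admit all binary crowds of variance at least $v_1$. Then Theorem 3 holds, as $v_1\to\infty$, with*

$$E=v_1\big(1-(1+\lambda_*)e^{-\lambda_*}\big).$$

*In particular, the optimal error for hiding one bit in a count is*

$$\exp\big(-v_1(1-(1+\epsilon)e^{-\epsilon})+O(\log v_1)\big).$$

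*Proof.* For a binary crowd, (4) holds with $m=1$. So at each finite crossing point, $I(\lambda)\ge v_1\int_0^{\lambda_*}se^{-s}ds$, which is the stated value.

For the reverse inequality, take $n$ Bernoulli$(r)$ contributions with $nr(1-r)=v_1$, and let $n\to\infty$. Then $K''(s)=v_1e^s/(1-r+re^s)^2$. This tends to $v_1e^{s}$ if $r\to0$, and to $v_1e^{-s}$ if $r\to1$. Use the first limit when $\lambda_*=-\lambda_-$ and the second otherwise. ∎

### 4.3 A single prior

Suppose all instances share one prior. Any set of users may be protected. The functions $K$ of two instances differ in at most two summands. On bounded intervals they therefore agree up to $O(1)$, as do their first two derivatives. Use any one instance to define $K,I,v,x_0$ in the following quantities.

Let $\bar\lambda_+$ and $\bar\lambda_-$ be the positive and negative crossing points closest to zero over all instances. Put $\bar x_\pm=K'(\bar\lambda_\pm)$ and $\bar I_\pm=I(\bar\lambda_\pm)$. Let $\beta_+$ and $\beta_-$ be the largest values of $u^-(x)$, over all instances, for $x\ge x_0$ and $x\le x_0$ respectively. Define

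$$d_\pm=\lfloor\bar x_\pm-x_0\rfloor,\qquad \eta_\pm=\frac{\sqrt{2\pi v}}{e^\epsilon-1}\,\beta_\pm .$$

A side with infinite $\bar\lambda_\pm$ is omitted throughout, and no clipping is done there.

**Theorem 4.** *Under Assumption 1, suppose there is one prior, $\epsilon$ is regular, $E<\infty$, and the crowds are large.*

*(a) $\mathrm{MSE}_{\rm ans}\asymp E^{-1/2}e^{-E}$. This order is attained by clipping $X$ to $[\lceil\bar x_-\rceil+T,\ \lfloor\bar x_+\rfloor-T]$, for a constant integer $T$.*

*(b)* $\mathrm{MSE}_{\rm add}=(1+o(1))\,(\eta_+d_+^2+\eta_-d_-^2)\asymp Ee^{-E}$.

The noise in (b) is almost always zero. Nearly all of its error comes from jumps of size $d_\pm$, which carry a typical answer to the place where privacy first fails.

*Proof.* We have $E=\min\bar I_\pm+O(1)\asymp v$ and $|d_\pm|\asymp v$. In every instance, $u\ge0$ on $[x_0,\bar x_+-C]$, and

$$u^-(x)\le Cv^{-3/2}e^{-\bar I_+-c(x-\bar x_+)}\qquad(x\ge x_0). \tag{12}$$

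If $\lambda_+=\bar\lambda_+$, this follows from Lemma 2(b). Otherwise $u^-$ vanishes up to $\bar x_++cv$ by Lemma 2(a), and (12) follows from Lemma 1(b) at $\bar\lambda_+$.

Together with (6), this shows that $\beta_+\asymp v^{-3/2}e^{-\bar I_+}$, and that $\beta_+$ is attained at a point $\bar x_++O(1)$. Hence $\sum_\pm\eta_\pm d_\pm^2\asymp Ee^{-E}$.

*(a), upper bound.* Let $b=\lfloor\bar x_+\rfloor-T$. For large $T$ we have $u\ge0$ inside the clipping interval. It remains to show that $\sum_{x\ge b}u(x)\ge0$.

In a given instance write $b=K'(\lambda)$. Then $\bar\lambda_+-\lambda\ge c(T-C)/v$, and $\lambda>0$ for large $v$. By regularity, $M_w(\lambda)\ge c(\bar\lambda_+-\lambda)$. For large $T$, Lemma 1(c) therefore gives

$$u(b)\ge cTv^{-3/2}e^{-\bar I_+}.$$

By (12), $\sum_{x>b}u^-(x)\le Cv^{-3/2}e^{-\bar I_+}$, with $C$ independent of $T$. So a large constant $T$ gives privacy. By Lemma 1(b), the error from this side is at most

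$$\sum_{x>b}(x-b)^2\big(p(x)+q(x)\big)\le Cv^{-1/2}e^{-\bar I_+}.$$

*(a), lower bound.* Take a private randomized function of $X$ with error $V$. By reflection, assume some instance has $I(\lambda_+)=E$, and take its active $u$. Put $z=y_++\frac12$. Let $r(x)$ be the probability, given $X=x$, that exactly one of $X,Y$ exceeds $z$.

Privacy gives $\sum_xu(x)\Pr(Y>z\mid X=x)\ge0$, and hence

$$-\sum_{x>z}u(x)\le\sum_x|u(x)|\,r(x).$$

By Lemma 2(b) and Lemma 1(b), the left side is at least $cv^{-3/2}e^{-E}-Ce^{-E-cv}$. Since $|x-z|\ge\frac12$,

$$|x-z|\,r(x)\le2(x-z)^2r(x)\le2\,\mathbb E[(Y-x)^2\mid X=x].$$

By (7), the right side is thus at most $CV/v$. So $V\ge cv^{-1/2}e^{-E}$.

*(b), upper bound.* Put $H=(e^\epsilon-1)/\sqrt{2\pi v}$, so that $\eta_\pm H=\beta_\pm$. Lemma 1(a) at $\lambda=0$ gives, in every instance,

$$u(x)=He^{-(x-x_0)^2/(2v)}+O(1/v). \tag{13}$$

With $g$ as in Theorem 3, take

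$$\nu=\nu_0\delta_0+(1+v^{-1/4})(\eta_+\delta_{d_+}+\eta_-\delta_{d_-})+E^{-2}e^{-E}g,$$

where $\nu_0$ makes the total mass one. Its error is $(1+o(1))\sum_\pm\eta_\pm d_\pm^2$.

We check $(u*\nu)(y)\ge0$ for $y\ge x_0$. By (9), the last component contributes at least $cE^{-2}e^{-E}h(y)$. There are three possible sources of negative terms.

- The atom at $0$, when $|y-\bar x_+|\le v^{1/4}$, contributes at least $-\beta_+$. By (13), the atom at $d_+$ then contributes $(1+v^{-1/4})(1+O(v^{-1/2}))\beta_+\ge\beta_+$, which cancels it.
- The atom at $0$, when $y>\bar x_++v^{1/4}$, contributes at least $-Ce^{-E-cv^{1/4}}h(y)$, by (12).
- The atoms at $d_\pm$ always contribute at least $-Ce^{-2E}h(y)$. This follows from (10), $\eta_\pm\le Ce^{-E}$ and $h(y-d_\pm)\le Ch(y)$.

The last component dominates the second and third terms. So $\nu$ is private.

*(b), lower bound.* Let $N$ be private real-valued noise with $V=\mathbb EN^2$. We may assume $V\le CEe^{-E}$. Let $\nu$ be the law of $\lfloor N+\frac12\rfloor$. Rounding $Y$ preserves privacy and $X$ is an integer, so $u*\nu\ge0$. Also $\nu(0)\ge1-4V$.

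Choose $u$ and $y=\bar x_++O(1)$ attaining $\beta_+$, and let $A_\pm=\{z:|z-d_\pm|\le v^{2/3}\}$. Using (13) on $A_+$ and Bernstein's inequality elsewhere,

$$\nu(0)\beta_+\le\sum_{z\ne0}\nu(z)u(y-z)\le(1+o(1))H\nu(A_+)+CVe^{-cv^{1/3}}.$$

With the same argument on the left, this gives $\nu(A_\pm)\ge(1-o(1))\eta_\pm-CVe^{-cv^{1/3}}$. The sets $A_\pm$ are disjoint. When $N$ rounds into $A_\pm$, we have $N^2\ge(1-o(1))d_\pm^2$. Therefore

$$V\ge(1-o(1))\sum_\pm\eta_\pm d_\pm^2-o(1)\,V,$$

which completes the proof. ∎

## 5 Conclusion

The crossing points of a secret pair govern the cost of pufferfish privacy in a large multi-user system. Their distance from zero gives the limiting Laplace scale. The crowd's large deviation rate at these points gives the optimal error exponent over all mechanisms. The cost of protecting one user therefore depends strongly on the others, including how likely they are to be present.

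Theorems 2–4 concern bounded integer data and a fixed finite list of secret pairs. We have not evaluated their constants, so a system of a given size should be calibrated by Theorem 1(a) or Remark 3. Continuous data and dependent users are not treated here.

## Appendix

### A Proof of Lemma 1

Let $\phi$ be the characteristic function of $Z-K'(\lambda)$ under $R_\lambda$. It is the product of the characteristic functions $\phi_j$ of the centred, tilted contributions. Write $R_{j,\lambda}$ for the tilted laws and $\sigma_j^2$ for their variances, so that $\sum_j\sigma_j^2=\sigma^2\asymp v$. We have

$$1-|\phi_j(t)|^2=\sum_{k,l}R_{j,\lambda}(k)R_{j,\lambda}(l)\big(1-\cos t(k-l)\big)\ge e^{-2mB}\big(1-|M_{R_j}(\mathrm it)|^2\big).$$

So (A1) gives $|\phi(t)|\le e^{-cvt^2}$ on $[-\pi,\pi]$.

For $|t|\le1/m$, Taylor expansion gives $\log\phi_j(t)=-\sigma_j^2t^2/2+O(\sigma_j^2|t|^3)$. Using $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$, we get

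$$|\phi(t)-e^{-\sigma^2t^2/2}|\le Cv|t|^3e^{-cvt^2}.$$

This also holds for $1/m\le|t|\le\pi$, where $v|t|^3\ge c$. Hence

$$\int_{-\pi}^\pi|t|^l\,|\phi(t)-e^{-\sigma^2t^2/2}|\,dt=O(v^{-1-l/2}),\qquad l=0,1,2. \tag{14}$$

Fourier inversion and the case $l=0$ prove (a). Part (b) and the first claim of (c) then follow from

$$R(x)=R_\lambda(x)e^{-I(\lambda)-\lambda(x-K'(\lambda))}.$$

Now let $x=K'(\lambda)$ be an integer, and let $k$ be an integer with $|k|\le m+1$. In

$$R_\lambda(x+k)=\frac1{2\pi}\int_{-\pi}^\pi\phi(t)e^{-\mathrm itk}dt,$$

expand $e^{-\mathrm itk}=1-\mathrm itk-t^2k^2/2+O(|t|^3)$. Divide by $R_\lambda(x)=(2\pi\sigma^2)^{-1/2}(1+O(v^{-1/2}))$ and apply (14). This gives

$$\frac{R_\lambda(x+k)}{R_\lambda(x)}=1+\alpha k-\frac{k^2}{2\sigma^2}+O(v^{-3/2}),$$

with a real $\alpha=O(1/v)$ independent of $k$. For $k\in\{0,1\}$ it follows that

$$f(x+k)=\sum_tw(t)e^{\lambda t}\Big(1-\alpha t+\frac{2kt-t^2}{2\sigma^2}\Big)+O(v^{-3/2}).$$

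Taking $k=0$, and then the difference between $k=1$ and $k=0$, proves (c). ∎

### B Proof of Lemma 2

An infinite crossing point requires control of the extreme tail. This is the only use of (A2).

**Lemma 3.** *Assume (A1) and either alternative in (A2). For every $\tau>0$ there is $B>0$ such that, for large $v$,*

$$R(x-1)\le\tau R(x)\ \text{ for }x\le K'(-B),\qquad R(x+1)\le\tau R(x)\ \text{ for }x\ge K'(B).$$

*Proof.* By reflection it suffices to prove the first statement.

Under alternative (a), $R$ is a shifted convolution of Bernoulli laws and is therefore log-concave. At $x=\lceil K'(-B)\rceil$, Lemma 1(c) with $w=\delta_1$ gives $R(x-1)/R(x)=e^{-B}+O(1/v)$. This is at most $\tau$ for large $B$ and $v$. Log-concavity extends the bound to all smaller $x$.

Under alternative (b), shift each contribution so that its minimum is $0$. Let the crowd have $n$ users. Then $n$ is large, since $v\le m^2n/4$. Call the $n'\ge\kappa n$ users in (b) *good*, and let $J$ count the good users with a nonzero contribution. Fix $\xi\in(0,\frac12)$ with $\xi/(\kappa(1-\xi))\le\tau/4$.

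Raising one good contribution from $0$ to $1$ multiplies the probability of an outcome by at least $\kappa$. An outcome with $J<\xi n'$ allows at least $(1-\xi)n'$ such moves. Each resulting outcome arises from at most $\xi n'+1$ of them. Hence, for large $n$,

$$\Pr(Z=x-1,\ J<\xi n')\le\frac{\xi n'+1}{\kappa(1-\xi)n'}R(x)\le\frac\tau2R(x). \tag{15}$$

The event $\{Z=x-1,\ J\ge\xi n'\}$ is empty unless $x>\xi n'$. In that case choose $\lambda\le-B$ with $K'(\lambda)=x-m\sqrt n>0$. Write $\Pr_\lambda$ for the law with every user tilted by $\lambda$. A good user is then nonzero with probability at most $e^\lambda/\kappa$. So, for $B$ large in terms of $\xi$ and $\kappa$,

$$\Pr\nolimits_\lambda(J\ge\xi n')\le2^{n'}(e^\lambda/\kappa)^{\xi n'}\le e^{\lambda\xi n'/2}.$$

Put $\ell=2m\sqrt n$. By this bound and Chebyshev's inequality, the event $\{x-\ell\le Z\le x,\ J<\xi n'\}$ has tilted probability at least $\frac12$. On this event, raise the first $x-Z$ good users at $0$ to $1$. There are enough of them for large $n$. This multiplies the tilted probability by at least $(\kappa e^\lambda)^\ell$, and each image has at most $(n+1)^\ell$ preimages. Thus

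$$\Pr\nolimits_\lambda(Z=x)\ge\tfrac12\big(\kappa e^\lambda/(n+1)\big)^\ell .$$

Undoing the tilt contributes a factor $e^\lambda\le1$, so

$$\frac{\Pr(Z=x-1,\ J\ge\xi n')}{R(x)}\le2\exp\Big(\lambda\Big(\frac{\xi n'}2-\ell\Big)+\ell\log\frac{n+1}\kappa\Big).$$

The right side tends to $0$ as $n\to\infty$, uniformly in $\lambda\le-B$. Adding (15) completes the proof. ∎

*Proof of Lemma 2.* (a) On $[0,\lambda]$, both $M_w$ are bounded below by a positive constant. Lemma 1(c) then gives $u\ge0$ on $[x_0,K'(\lambda)]$.

If $\lambda_+=\infty$, then $M_w>0$ on $[0,\infty)$. So $w(t_1)>0$ at the largest point $t_1$ of the support of $w$. Apply Lemma 3 with $\tau=w(t_1)/\|w\|_1\le1$. For $x\ge K'(B)+m$ and $0\le t<t_1$, we get $R(x-t)\le\tau R(x-t_1)$. Therefore

$$u(x)\ge\big(w(t_1)-\tau\|w\|_1\big)R(x-t_1)=0 .$$

The remaining $x\ge x_0$ lie below $K'(B+1)$ for large $v$, and are covered by the first claim.

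(b) The two transforms $M_w$ sum to $(e^\epsilon-1)(M_P+M_Q)>0$, so exactly one vanishes at $\lambda_+$. This is the active choice. By regularity its derivative there is negative. Choose $\gamma\in(0,\lambda_+)$ so that on $[\lambda_+-\gamma,\lambda_++\gamma]$ the active transform has derivative at most $-c$ and the other transform is at least $c$.

Call $[K'(\lambda_+-\gamma),K'(\lambda_++\gamma)]$ the *window*. By (4), it extends at least $cv$ on each side of $x_+$. Part (a) covers the range from $x_0$ to the window.

Within the window, Lemma 1(c) shows that the inactive $u$ is positive. For the active one, it shows that $f=u/R$ has increments between $-C/v$ and $-c/v$, and that $f(\lfloor x_+\rfloor)=O(1/v)$. Let $y_+$ be the last integer in the window with $f\ge0$. Then $y_+=x_++O(1)$, and the stated signs follow.

Moreover $f(y_++2)\le-c/v$, and $R(y_++2)\asymp v^{-1/2}e^{-I(\lambda_+)}$ by Lemma 1(a). This proves (6).

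In the window, $|f(x)|\le C|x-y_+-\frac12|/v$, and $R\le Cp$ by Lemma 1(c) applied to $P$. Outside the window, $|x-y_+-\frac12|\ge cv$ and $|u|\le e^\epsilon(p+q)$. This proves (7).

For $x>y_+$, the right side of (7) also bounds the inactive $u^-$, which vanishes in the window. Combining this bound with Lemma 1(b) at $\lambda_+$, and absorbing the linear factor into the exponential, proves (5) for both choices. ∎
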